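# Optimal Stopping Thresholds for Clustering and Distribution Matching with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Yavas, Huang, Tan, and Scarlett, a decision maker samples $K$ arms on a finite alphabet $\mathcal X$ to find out which of several candidate partitions groups them by distribution. It stops once every candidate but one has a likelihood-ratio score above a threshold. We determine how small this threshold can be if the error probability must be at most $\delta$ under every sampling rule. Let $d$ be the largest value, over the candidates, of the sum of $|A||\mathcal X|-\max\{|A|,|\mathcal X|\}$ over the groups $A$. The threshold $\log\frac1\delta+a\log(t+1)+C$ is valid for some $C$ if and only if $a\ge d/2$. When every candidate has $K-r$ groups, a threshold of the form $\log\frac1\delta+a\log\log\frac1\delta+b\log\log t+C$ is valid for some $C$ if and only if $a\ge d/2$ and $b>r$. The coefficient in the original work can be lowered by factors of 1.8 to 4 in its simulated finite-alphabet problems, but it is too small in general. We show that its algorithm TaS-FW is not $\delta$-correct as specified and can err with probability close to one. An explicit threshold with the optimal coefficient restores correctness.

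## I. Introduction

Since Chernoff [2], sequential experiments have commonly been designed in two parts: a sampling rule that collects evidence, and a stopping rule that compares a likelihood ratio with a threshold. In fixed-confidence pure exploration, the threshold is usually chosen to control the error under every sampling rule [3], [4], so that the two parts can be designed separately. The leading term of such a threshold is $\log\frac1\delta$. At moderate confidence levels, however, the remaining terms are often the larger ones.

### A. Problem Setting

Yavas et al. [1] treat matching pairs, odd arm identification, and $N$-ary clustering as one problem, in which each hypothesis is a partition of the arms. Their algorithm TaS-FW scores a hypothesis by how strongly the data contradict homogeneity within its clusters. It stops when the second smallest score reaches

$$\beta_0(t,\delta)=\log\frac1\delta+a_0\log(t+1)+\log\Big(\frac{\pi^2}6-1\Big),\qquad a_0=M|\mathcal X|+\tilde K+2. \tag{1}$$

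Here $M$ is the number of clusters and $\tilde K$ is the largest number of clustered arms. In the finite-alphabet simulations of [1], the second term exceeds 75 at $t=1000$, while $\log\frac1\delta<40$. Thuot et al. [5] divide the threshold by about four in their experiments in order to make the algorithm stop. We ask how far it can be lowered without losing the error guarantee.

### B. Thresholds and Mixture Martingales

Thresholds valid under adaptive sampling are usually obtained by multiplying one martingale per arm. For one-parameter families, Kaufmann and Koolen [4, Sec. 3] pay $3\log\log t$ per arm, together with a multiple of $\log\log\frac1\delta$. On a finite alphabet, the bound of Jonsson et al. [6] costs about $(|\mathcal X|-1)\log t$ per arm, and the Krichevsky–Trofimov mixture [7] halves this cost. These are sufficient conditions, and they do not exploit the fact that a score compares arms only with each other.

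For two samples of fixed sizes, Haghifam et al. [8] bound the tail of the score by the method of types. Sequential homogeneity tests have been built by predicting a randomly drawn sample label from the observation [9], by processing data in blocks [10], and from universal codes [11]. One of our martingales borrows the label-prediction idea of [9].

Our converses use two classical tools: a change of measure to a mixture of alternatives [12], [13], and the Darling–Erdős theorem [14]. We are not aware of earlier matching necessary and sufficient conditions for these scores under adaptive sampling.

### C. Contributions

1. We find the optimal coefficients of logarithmic and iterated-logarithmic thresholds (Theorem 6). A cluster of $B$ arms contributes
$$B|\mathcal X|-\max\{B,|\mathcal X|\}$$
degrees of freedom. This exceeds the count $(B-1)(|\mathcal X|-1)$ of Wilks' theorem [15] by $\min\{B,|\mathcal X|\}-1$.
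2. We construct sampling rules that force these coefficients (Theorems 1 and 2). The first gains the extra degrees of freedom by steering the pooled empirical distribution of each cluster toward the true one. Both results bound the probability of a wrong output itself.
3. We disprove the $\delta$-correctness claim in [1, Th. 2] (Theorem 3). For odd arm identification with $K=|\mathcal X|=12$, TaS-FW violates its guarantee for all small $\delta$. With $K=|\mathcal X|$ large, its error probability can be at least $1-2/K$.
4. We prove matching deviation inequalities that are uniform over instances and sampling rules (Theorems 4 and 5).

Section II formulates the problem. Sections III and IV give the converse and achievability bounds, and Section V compares thresholds numerically. Section VI proves Theorem 5. Sections VII and VIII discuss the results and conclude.

## II. Problem Formulation

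### A. Notation

Logarithms are natural, $L\triangleq\log\frac1\delta$, and $k\triangleq|\mathcal X|-1\ge1$. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$, $D$ for KL divergence, $H$ for entropy, and $\|\cdot\|$ for the Euclidean norm. We use Pinsker's inequality and the bounds $\|\sqrt P-\sqrt Q\|^2\le D(P\|Q)\le\chi^2(P\|Q)$. The positive constants $c$ and $C$ may change from line to line and never depend on $\delta$ or $t$.

A *table* is a nonnegative real matrix $n=(n_{ix})$ indexed by arms and symbols. For a set $A$ of arms, put
$$n_{Ax}=\sum_{i\in A}n_{ix},\qquad n_A=\sum_xn_{Ax},\qquad W_A(x)=\frac{n_{Ax}}{n_A}.$$
We take $W_A$ uniform if $n_A=0$. For $A=\{i\}$ we write $n_i$ and $\hat P_i$. Define

$$S_A(n)\triangleq\sum_{i\in A}n_iD(\hat P_i\|W_A)=n_AH(W_A)-\sum_{i\in A}n_iH(\hat P_i).$$

This function is continuous, homogeneous of degree one, and at most $n_A\log|\mathcal X|$. For every $Q$ of full support,

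$$\sum_{i\in A}n_iD(\hat P_i\|Q)=S_A(n)+n_AD(W_A\|Q). \tag{2}$$

At a table with positive entries,

$$\frac{\partial S_A}{\partial n_{ix}}=\log\frac{\hat P_i(x)}{W_A(x)},\qquad i\in A. \tag{3}$$

### B. Problem Statement

A hypothesis $\sigma$ is a partition of $[K]$ into *groups*. Groups of size at least two are *clusters*. A problem is a collection $\mathcal C$ of at least two hypotheses. As in [1, Assumption 1], no member of $\mathcal C$ refines another.

Let $\Lambda_\sigma$ be the set of full-support instances $P=(P_1,\dots,P_K)$ in which $P_i=P_j$ exactly when $i$ and $j$ share a group. Let $\Lambda=\bigcup_{\sigma\in\mathcal C}\Lambda_\sigma$, and let $\sigma_P$ be the hypothesis of $P\in\Lambda$. The formulation in [1] also allows ties among singletons. This changes none of our results, since our upper bounds use only equality within groups.

A sampling rule chooses each arm from the past observations, possibly at random. Let $n(t)$ be the table of counts after $t$ pulls. The *score* of $\sigma$ is $S_\sigma=\sum_{A\in\sigma}S_A$, and we abbreviate $S_\sigma(t)=S_\sigma(n(t))$. In the notation of [1], this is $t\,g^\sigma_{\hat P(t)}(w(t))$. The stopping rule of [1] is

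$$\hat\sigma(t)\in\arg\min_{\sigma\in\mathcal C}S_\sigma(t),\qquad Z(t)=\min_{\sigma\ne\hat\sigma(t)}S_\sigma(t),\qquad\tau=\inf\{t\ge1:Z(t)\ge\beta(t,\delta)\}.$$

Its error probability is $\varepsilon(P)\triangleq\mathbb P_P[\tau<\infty,\ \hat\sigma(\tau)\ne\sigma_P]$.

**Definition 1.** A threshold $\beta$ is *valid* if $\varepsilon(P)\le\delta$ for every $\delta\in(0,1)$, every $P\in\Lambda$, and every sampling rule.

Our results involve the quantities

$$d_A\triangleq|A||\mathcal X|-\max\{|A|,|\mathcal X|\}=(|A|-1)k+\min\{|A|-1,k\},$$

$$d_\sigma\triangleq\sum_{A\in\sigma}d_A,\qquad d\triangleq\max_{\sigma\in\mathcal C}d_\sigma,\qquad r_\sigma\triangleq\sum_{A\in\sigma}(|A|-1).$$

Let $r_{\min}\ge1$ and $r_{\max}$ be the extreme values of $r_\sigma$ on $\mathcal C$. They have a common value $r$ in all three examples of [1]:

1. *Matching $M$ pairs:* $r=M$ and $d=M|\mathcal X|$.
2. *Odd arm identification:* $r=K-2$ and $d=(K-1)|\mathcal X|-\max\{K-1,|\mathcal X|\}$.
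3. *$N$-ary clustering:* $r=K-N$.

Under $P$ and any sampling rule, $\prod_{i,x}(R_i(x)/P_i(x))^{n_{ix}(t)}$ is a nonnegative martingale of mean one for each $R\in\mathcal P(\mathcal X)^K$. By *Ville's inequality*, a mixture of these martingales with total mass $m$ ever reaches the level $y$ with probability at most $m/y$.

## III. Converse (Lower) Bounds

We start with two standard mixture estimates; see [7] and the Appendix.

**Lemma 1.** Let $y_1,\dots,y_m$ be nonnegative integers with sum $n$. Let $\hat p=\prod_j(y_j/n)^{y_j}$, with $\hat p=1$ if $n=0$. If $R$ has the Dirichlet$(\frac12,\dots,\frac12)$ law, then

$$\mathbb E\prod_jR_j^{y_j}\ge m^{-1}(n+1)^{-(m-1)/2}\,\hat p. \tag{4}$$

If $R$ is uniform on the simplex, then

$$\mathbb E\prod_jR_j^{y_j}\le C_m(n+1)^{-(m-1)/2}\,\hat p. \tag{5}$$

Let $\bar{\mathbb P}$ be the law of the observations when $P_1,\dots,P_K$ are drawn independently and uniformly from $\mathcal P(\mathcal X)$. These instances lie outside $\Lambda$, but any algorithm can be run on them, and we use them only to change measure.

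### A. The Number of Degrees of Freedom

A large score for the true hypothesis does not by itself cause an error. The next lemma lets us make that hypothesis the runner-up, so that its score triggers the stop.

**Lemma 2.** For each $\sigma\in\mathcal C$, there are $\sigma'\in\mathcal C$ and a nonempty open cone $\mathcal O$ of positive tables on which $S_{\sigma'}<S_\sigma<S_{\sigma''}$ for all $\sigma''\in\mathcal C\setminus\{\sigma,\sigma'\}$.

*Proof.* Regard an instance as a table with unit row sums. Since no hypothesis refines another, the function $f=\min_{\pi\ne\sigma}S_\pi-S_\sigma$ is positive on $\Lambda_\sigma$ and negative on the rest of $\Lambda$.

Let $\Pi_\pi$ be the orthogonal projection of $\mathbb R^K$ that averages within the groups of $\pi$. For distinct $\pi,\pi'\in\mathcal C$, neither range contains the other. Hence $\Pi_\pi-\Pi_{\pi'}$ has both a positive and a negative eigenvalue, and the affine set $\{P:\Pi_\pi P=\Pi_{\pi'}P\}$ has codimension at least two in $\mathcal P(\mathcal X)^K$. A generic segment of full-support instances from $\{f>0\}$ to $\{f<0\}$ avoids all these sets. Choose $P^*$ on such a segment with $f(P^*)=0$.

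The set $\mathcal T$ of hypotheses with minimal score at $P^*$ contains $\sigma$ and at least one other member. By (3),
$$\nabla S_\pi(P^*)=\log P^*-y_\pi,\qquad y_\pi\triangleq\log(\Pi_\pi P^*),$$
with entrywise logarithms. The points $y_\pi$ are distinct, and all satisfy $\sum_{i,x}e^{y_{ix}}=K$. By strict convexity, each $y_\pi$ with $\pi\in\mathcal T$ is a vertex of the convex hull of $\{y_\pi:\pi\in\mathcal T\}$.

Take an edge $[y_\sigma,y_{\sigma'}]$ of this polytope and a linear functional maximized exactly on that edge. A small perturbation of the functional gives a vector $v$ with
$$\langle v,y_{\sigma'}\rangle>\langle v,y_\sigma\rangle>\langle v,y_{\sigma''}\rangle\qquad\text{for }\sigma''\in\mathcal T\setminus\{\sigma,\sigma'\}.$$
The required strict inequalities hold at $P^*+\eta v$ for small $\eta>0$. Continuity and homogeneity finish the proof. ∎

**Theorem 1.** For every problem $\mathcal C$, there are an instance $Q\in\Lambda$, a sampling rule, and constants $c,\alpha,L_0>0$, none depending on $\delta$, with the following property. If $L\ge L_0$ and $L/2\le\beta(t,\delta)\le\bar\beta\le2L$ for all $t\le\alpha L$, then

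$$\varepsilon(Q)\ge c\,L^{d/2}e^{-\bar\beta}.$$

*Proof.* **The instance.** Choose $\sigma$ with $d_\sigma=d$, and take $\mathcal O$ from Lemma 2. Choose a table $(w_i^0P_i^0(x))\in\mathcal O$ of total one, with pooled distributions $Q_A$ for $A\in\sigma$. For a generic choice, the $Q_A$ are distinct and
$$\mathcal V_A\triangleq\operatorname{span}\{P_i^0-Q_A:i\in A\}$$
has dimension $\min\{|A|-1,k\}$. Let $Q\in\Lambda_\sigma$ assign $Q_A$ to the arms of $A$.

**The sampling rule.** Define
$$F_A(w,P)=\sum_{i\in A}w_i(P_i-Q_A).$$
This map takes values in the $k$-dimensional space of vectors with zero sum, within which we take orthogonal complements. It vanishes at $(w^0,P^0)$, where the derivative of $(F_A)_{A\in\sigma}$ in $w$ has range $\prod_A\mathcal V_A$.

By the implicit function theorem, there is a smooth positive map $w(P)$ near $P^0$ with $w(P^0)=w^0$ and
$$\Phi(P)\triangleq\big(F_A(w(P),P)\big)_{A\in\sigma}\in\prod_A\mathcal V_A^\perp.$$
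Normalizing $w(P)$ to have sum one preserves this property.

The derivative of $\Phi$ at $P^0$ sends $\Delta$ to the projections of $\sum_{i\in A}w_i^0\Delta_i$ onto $\mathcal V_A^\perp$. It is therefore onto a space of dimension $\sum_A(k-\dim\mathcal V_A)=Kk-d$.

Fix a closed ball $\mathcal U$ about $P^0$, small enough that $\nu(P)\triangleq(w_i(P)P_i(x))$ lies in $\mathcal O$ for all $P\in\mathcal U$. Since $\Phi$ is a submersion at $P^0$ and $\Phi(P^0)=0$,

$$\operatorname{vol}\{P\in\mathcal U:\|\Phi(P)\|\le L^{-1/2}\}\ge cL^{-(Kk-d)/2}. \tag{6}$$

Extend $w$ to $\mathcal P(\mathcal X)^K$ by first projecting onto $\mathcal U$. The extension is Lipschitz, and its coordinates are bounded away from zero. At time $t$, pull an arm maximizing
$$\sum_{s\le t}w_i(\hat P(s-1))-n_i(t-1).$$
This is C-tracking, for which [3, Lemma 15] gives $|n_i(t)-\sum_{s\le t}w_i(\hat P(s-1))|\le K-1$.

**Behavior under $P\in\mathcal U$.** Each process $n_{ix}(t)-n_i(t)P_i(x)$ is a martingale with increments bounded by one, and $n_i(t)\ge ct-K$. Hence $\mathbb E_P\|\hat P(t)-P\|\le C/\sqrt{t+1}$. The tracking bound, the Lipschitz property, and Doob's inequality then give
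$$\mathbb E_P\max_{t\le T}\|n(t)-t\nu(P)\|\le C\sqrt T.$$
Set $\alpha=3/\min_{P\in\mathcal U}S_\sigma(\nu(P))$. By Markov's inequality, with probability at least $1/2$,

$$\max_{t\le\alpha L}\|n(t)-t\nu(P)\|\le C\sqrt L. \tag{7}$$

Suppose that (7) holds and $L$ is large. For $L/(3\log|\mathcal X|)\le t\le\alpha L$, the table $n(t)/t$ lies in a fixed compact subset of $\mathcal O$. At these times $\hat\sigma(t)\ne\sigma$ and $Z(t)=S_\sigma(t)$, and by (3) one pull changes $S_\sigma$ by at most $C$.

We also have $Z(t)\le t\log|\mathcal X|$ for all $t$, and $Z(\lfloor\alpha L\rfloor)\ge3L-C\sqrt L>2L$. Therefore
$$\frac L{2\log|\mathcal X|}\le\tau\le\alpha L,\qquad S_\sigma(\tau)\le\bar\beta+C.$$

If in addition $\|\Phi(P)\|\le L^{-1/2}$, then (7) gives $\|n_A(W_A-Q_A)\|\le C\sqrt L$ at time $\tau$. Since $n_A\ge cL$, the $\chi^2$ bound yields $n_AD(W_A\|Q_A)\le C$.

**Change of measure.** Let $\mathcal H$ be the event that $\tau\le\alpha L$, that $\hat\sigma(\tau)\ne\sigma$, and that at time $\tau$
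$$\min_in_i\ge cL,\qquad\sum_in_iD(\hat P_i\|Q_i)\le\bar\beta+C.$$
By (2), (6), and the previous step, $\bar{\mathbb P}[\mathcal H]\ge cL^{-(Kk-d)/2}$. By (5), every stopped history in $\mathcal H$ satisfies
$$\frac{d\mathbb P_Q}{d\bar{\mathbb P}}\ge c\prod_i(n_i+1)^{k/2}e^{-n_iD(\hat P_i\|Q_i)}\ge cL^{Kk/2}e^{-\bar\beta}.$$
Multiplying the two bounds proves the theorem. ∎

### B. The Iterated Logarithm

The remaining converses use instances in which all arms are nearly identical.

**Lemma 3.** Let $\mathbb P_0$ be the law of the observations when all arms have the same full-support distribution. Then
$$\sup_{P\in\Lambda}\varepsilon(P)\ge\Big(1-\frac1{|\mathcal C|}\Big)\mathbb P_0[\tau<\infty].$$

*Proof.* Fix $T$. Some $\sigma$ satisfies $\mathbb P_0[\tau\le T,\hat\sigma(\tau)\ne\sigma]\ge(1-1/|\mathcal C|)\mathbb P_0[\tau\le T]$. The probability of this event is continuous in the instance, and the all-equal instance lies in the closure of $\Lambda_\sigma$. Now let $T\to\infty$. ∎

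**Theorem 2.** Fix $\delta$, and suppose that $\beta(t,\delta)-r_{\min}\log\log(t+2)$ is bounded above in $t$. Then the supremum of $\varepsilon(P)$ over instances and sampling rules is at least $1-1/|\mathcal C|$.

*Proof.* Let all arms share a full-support distribution that gives mass $1/2$ to a symbol $x_0$. Coding $x_0$ as $+1$ and the other symbols as $-1$ turns arm $i$ into a simple random walk $\xi_i(m)$.

Given a large $h$, visit the arms in order and pull arm $i$ exactly
$$T_i=\min\{m\ge1:\xi_i(m)\ge\sqrt{2hm}\}$$
times. These times are finite by the law of the iterated logarithm. Afterwards, sample in round-robin order.

The Darling–Erdős theorem [14] states that, as $T\to\infty$,
$$\tfrac12\Big(\max_{m\le T}\xi_i(m)/\sqrt m\Big)^2-\log\log T-\tfrac12\log\log\log T$$
converges in distribution to a shifted Gumbel law. Inverting this statement, the independent variables $\log\log T_i-h+\frac12\log h$ have a continuous limit law as $h\to\infty$.

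Put $t=\sum_iT_i$. With probability tending to one, any two of the $T_i$ differ by a factor of at least $h^2$, and

$$\log\log(t+2)\le h-\tfrac14\log h. \tag{8}$$

Let $z_i=\xi_i(T_i)/\sqrt{T_i}$, which lies in $[\sqrt{2h},\sqrt{2h}+1]$. Pinsker's inequality gives
$$S_A(t)\ge\frac12\sum_{i\in A}z_i^2-\frac{\big(\sum_{i\in A}z_i\sqrt{T_i}\big)^2}{2\sum_{i\in A}T_i}.$$
If $j$ is the most sampled arm of $A$, the separation of the $T_i$ bounds the last fraction by $z_j^2/2+C$. Thus $S_A(t)\ge(|A|-1)h-C$ for every $A$, and $Z(t)\ge r_{\min}h-C$.

By (8), this exceeds the threshold when $h$ is large. Hence $\mathbb P_0[\tau<\infty]\to1$, and Lemma 3 applies. ∎

### C. Counterexamples for TaS-FW

Theorems 1 and 2 choose their own sampling rules. We now turn to TaS-FW itself. The only property of its sampling rule that we use is forced exploration [1, Cor. 1]:

$$n_i(t)\ge\frac{\sqrt t\log t}K-K+1\qquad\text{for all }i,t. \tag{9}$$

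**Theorem 3.** Consider the threshold (1) with any sampling rule satisfying (9).

(a) Suppose that $\gamma\triangleq kr_{\min}/4-a_0-1>0$. Then $\sup_{P\in\Lambda}\varepsilon(P)\ge c\,\delta L^\gamma$ for all small $\delta$. For odd arm identification with $K=|\mathcal X|=12$, we have $\gamma=3/2$.

(b) For odd arm identification with $K=|\mathcal X|$ sufficiently large and any $\delta\ge e^{-K^2/100}$, some instance has $\varepsilon(P)\ge1-2/K$.

*Proof.* (a) Under $\bar{\mathbb P}$, the arms have distinct distributions almost surely. By (9), Pinsker's inequality, and the law of large numbers, every score eventually exceeds a positive multiple of $\sqrt t$. Hence $\tau<\infty$ almost surely. We also have $\tau\ge(L-1)/\log|\mathcal X|$.

A pull at time $t$ increases any term of the form $n_AH(W_A)$ by an amount in $[0,1+\log t]$. It therefore raises each score, and hence $Z$, by at most $1+\log t$. This gives
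$$Z(\tau)\le L+(a_0+1)\log(\tau+1)+1.$$
For some $\sigma$, the event $\mathcal H=\{\tau<\infty,\ \hat\sigma(\tau)\ne\sigma,\ S_\sigma(\tau)=Z(\tau)\}$ has $\bar{\mathbb P}[\mathcal H]\ge1/|\mathcal C|$.

Let $\bar{\mathbb Q}$ be the mixture that gives each group of $\sigma$ an independent Dirichlet$(\frac12,\dots,\frac12)$ distribution. This prior is concentrated on $\Lambda_\sigma$. By (4) and (5), on $\mathcal H$,
$$\frac{d\bar{\mathbb Q}}{d\bar{\mathbb P}}\ge c\,e^{-S_\sigma(\tau)}\prod_{A\in\sigma}\left(\frac{\prod_{i\in A}(n_i+1)}{n_A+1}\right)^{k/2}\ge c\,e^{-Z(\tau)}\big(\min_in_i\big)^{kr_\sigma/2}.$$
For small $\delta$, (9) gives $\min_in_i(\tau)\ge\sqrt\tau$. The ratio is then at least $c\delta\tau^\gamma\ge c\delta L^\gamma$. So the average of $\varepsilon(P)$ over the prior is at least $c\delta L^\gamma$. In the stated example, $k=11$, $r_{\min}=10$, and $a_0=25$.

(b) Let all arms have the uniform distribution $Q_0$, and run the sampling rule up to time $t=K^4$. By (9), each arm has at least $2K$ samples.

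Consider $m\ge2K$ independent samples from $Q_0$, with empirical distribution $\hat Q_m$. The centered count $Y$ of one symbol has variance $v\ge m/(2K)\ge1$, and $\mathbb EY^4\le4v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt v/2$, so
$$\mathbb E\|\hat Q_m-Q_0\|_1\ge\sqrt{K/(8m)}.$$
By McDiarmid's inequality, this distance is at least $\sqrt{K/(32m)}$ except with probability $e^{-K/64}$. Pinsker's inequality and a union bound over arms and sample sizes then give
$$n_iD(\hat P_i\|Q_0)\ge K/64\quad\text{for all }i$$
at time $t$, except with probability $K^5e^{-K/64}$.

Next apply (4) and Ville's inequality to the pooled observations of each of the $K$ possible clusters. Except with probability $K^{-3}$, all of them satisfy $n_AD(W_A\|Q_0)=O(K\log K)$.

By (2), every score is then at least $K(K-1)/64-O(K\log K)$. The threshold is at most $K^2/100+O(K\log K)$. For large $K$, therefore, $\mathbb P_0[\tau\le t]\ge1-K^{-2}$, and Lemma 3 applies. ∎

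**Remark 1.** The faulty step in [1] is Lemma 12, which asserts that $\mathbb P[S_\sigma\ge\beta]\le(t+1)^{M|\mathcal X|}e^{-\beta}$ for fixed sample sizes with total $t$. For one cluster of $t$ fair coins, each tossed once, $S_\sigma/t\to\log2$, so the assertion fails at $\beta=t/2$. The last step of its proof bounds a sum of probabilities of pooled types by one, although many tables share the same pooled type.

## IV. Achievability (Upper) Bounds

An error requires $S_{\sigma_P}(\tau)\ge\beta(\tau,\delta)$, so it suffices to control the score of the true hypothesis. Put $p_A=\min\{|A|,|\mathcal X|\}$ and $q_A=\max\{|A|,|\mathcal X|\}$, so that $d_A=q_A(p_A-1)$.

**Theorem 4.** Let

$$\beta_1(t,\delta)=\log\frac1\delta+\max_{\sigma\in\mathcal C}\sum_{A\in\sigma}\left[\frac{d_A}2\log\Big(1+\frac t{q_A}\Big)+q_A\log p_A\right]. \tag{10}$$

For every $P\in\Lambda$ and every sampling rule, $\mathbb P_P[\exists t:S_{\sigma_P}(t)\ge\beta_1(t,\delta)]\le\delta$. In particular, $\beta_1$ is valid.

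*Proof.* Let $A$ be a cluster of $\sigma_P$ with common distribution $Q$. We construct a prior on $(R_i)_{i\in A}$ whose mixture likelihood ratio $E_A(t)$ satisfies

$$\log E_A(t)\ge S_A(t)-\frac{d_A}2\log\Big(1+\frac t{q_A}\Big)-q_A\log p_A. \tag{11}$$

Ville's inequality for the product of these priors then proves the theorem.

If $|A|\ge|\mathcal X|$, we make the standard choice of independent Dirichlet$(\frac12,\dots,\frac12)$ distributions $R_i$. Apply (4) to each row. Then (2) and the concavity of the logarithm give (11).

If $|A|<|\mathcal X|$, we mix over columns. For each symbol $x$, draw an independent Dirichlet$(\frac12,\dots,\frac12)$ distribution $V(\cdot|x)$ on $A$, and set
$$v_i=\sum_xQ(x)V(i|x),\qquad R_i(x)=\frac{Q(x)V(i|x)}{v_i}.$$
Each $R_i$ is a distribution on $\mathcal X$, so the martingale property holds however the arms are chosen. Since $v$ is a distribution on $A$,
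$$\prod_{i,x}\Big(\frac{R_i(x)}{Q(x)}\Big)^{n_{ix}}=\frac{\prod_{i,x}V(i|x)^{n_{ix}}}{\prod_iv_i^{n_i}}\ge\frac{\prod_{i,x}V(i|x)^{n_{ix}}}{\prod_i(n_i/n_A)^{n_i}}.$$
Apply (4) to each column and use $S_A=\sum_{i,x}n_{ix}\log\frac{n_{ix}n_A}{n_{Ax}n_i}$. This gives
$$\log E_A(t)\ge S_A(t)-\frac{|A|-1}2\sum_x\log(n_{Ax}+1)-|\mathcal X|\log|A|.$$
Concavity again yields (11). ∎

The next result keeps the same number of degrees of freedom and depends only logarithmically on the horizon.

**Theorem 5.** There is a constant $C$, depending only on $K$ and $|\mathcal X|$, such that for all $P\in\Lambda_\sigma$, all sampling rules, all $\beta\ge1$, and all $T\ge2$,

$$\mathbb P_P\Big[\max_{t\le T}S_\sigma(t)\ge\beta\Big]\le C\beta^{d_\sigma/2}(\log T)^{r_\sigma}e^{-\beta}.$$

*Proof.* See Section VI. ∎

Combining the converse and achievability bounds gives our main result.

**Theorem 6.** Let $a,b\ge0$.

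(a) For any problem $\mathcal C$, the threshold
$$\log\frac1\delta+a\log(t+1)+C_0$$
is valid for some constant $C_0$ if and only if $a\ge d/2$.

(b) If $r_\sigma=r$ for all $\sigma\in\mathcal C$, the threshold
$$\log\frac1\delta+a\log\log\frac e\delta+b\log\log(t+2)+C_0$$
is valid for some constant $C_0$ if and only if $a\ge d/2$ and $b>r$.

*Proof.* Suppose that $a<d/2$. For either threshold and any $C_0$, Theorem 1 gives $\varepsilon(Q)/\delta\ge L^{d/2-a-o(1)}\to\infty$. If $b\le r$ in part (b), Theorem 2 rules out validity at $\delta=1/4$.

Sufficiency in (a) follows from Theorem 4. For (b), it is enough to bound the probability that the true score crosses the threshold when $a=d/2$.

We use the usual union bound over epochs; see, for example, [16]. Let $C_0\ge1$ and $j\ge0$. When $j\le\log\log(t+2)<j+1$, we have $\log t\le e^{j+1}$, and the threshold is at least
$$\beta^{(j)}=L+\tfrac d2\log(1+L)+bj+C_0.$$
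Since $\beta^{(j)}\le CC_0(1+L)(1+j)$, Theorem 5 bounds the crossing probability by
$$\sum_{j\ge0}C(\beta^{(j)})^{d/2}e^{r(j+1)-\beta^{(j)}}\le C\delta\,C_0^{d/2}e^{-C_0}\sum_{j\ge0}(1+j)^{d/2}e^{-(b-r)j}.$$
This is at most $\delta$ when $C_0$ is large. ∎

## V. Numerical Comparison

The table evaluates (1) and (10). Its first four rows are the finite-alphabet problems plotted in [1], and the last row is the example in Theorem 3(a).

| Problem | Alphabet size | $a_0$ | Optimal $d/2$ | $\beta_0-L$ at $t=1000$ | $\beta_1-L$ at $t=1000$ |
|---|---|---|---|---|---|
| Matching, $M=2$ | 3 | 12 | 3 | 82.5 | 21.6 |
| Matching, $M=2$ | 5 | 16 | 5 | 110.1 | 33.4 |
| Odd arm, $K=7$ | 3 | 11 | 6 | 75.6 | 37.3 |
| 3-ary clustering, $K=6$ | 3 | 17 | 4.5 | 117.0 | 32.4 |
| Odd arm, $K=12$ | 12 | 25 | 60 | 172.3 | 294.9 |

In the first four rows, $\beta_0\ge\beta_1$ for all $t\ge2$, and all scores vanish at $t=1$. Those experiments therefore used valid thresholds. For odd arm identification with $K>|\mathcal X|$, we have $a_0<d/2$ exactly when $(K-3)(|\mathcal X|-3)>10$. This already happens with seven arms and six symbols.

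## VI. Proof of Theorem 5

We first reduce the theorem to the construction of a prior for one cluster. We then build the prior from nets, in three cases. A product of single-arm nets over $B$ arms would have mass $\beta^{Bk/2}(\log T)^B$. The task is to remove one factor of $\log T$ and to lower the exponent of $\beta$ when $B<|\mathcal X|$.

### A. Reduction to One Cluster

Fix a cluster $A=[B]$ with common distribution $Q$. Constants in this section depend only on $B$ and $|\mathcal X|$. For a table on $A$, write
$$t=n_A,\qquad W=W_A,\qquad S=S_A,\qquad U=tD(W\|Q).$$
By (2), the log-likelihood ratio of $R=(R_1,\dots,R_B)$ is

$$\ell(R;n)\triangleq\sum_{i,x}n_{ix}\log\frac{R_i(x)}{Q(x)}=S+U-\sum_in_iD(\hat P_i\|R_i). \tag{12}$$

**Lemma 4.** For $\beta\ge1$ and $T\ge2$, there is a finitely supported measure $\mu$ of mass at most $C\beta^{d_A/2}(\log T)^{B-1}$ such that every table with $t\le T$ satisfies

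$$\sum_R\mu(R)e^{\ell(R;n)}\ge e^{\min\{S,\beta\}}. \tag{13}$$

To deduce Theorem 5, take the product of these measures over the clusters. When $S_\sigma(t)\ge\beta$, we have $\sum_A\min\{S_A(t),\beta\}\ge\beta$, so the mixture martingale is at least $e^\beta$. Ville's inequality gives the claim.

We now prove Lemma 4. A single atom of mass $e^\beta$ at $(Q,\dots,Q)$ satisfies (13). We may therefore assume that $\beta$ exceeds a large constant and that $\log T\le e^\beta$. If the measure built below has mass above $e^\beta$, we replace it by this atom, so we may also assume that its mass is at most $e^\beta$.

It suffices to treat tables with

$$t\le T,\qquad S\le\beta,\qquad U\le3\beta, \tag{14}$$

and to find for each an atom $R$ such that

$$\mu(R)e^{\ell(R;n)}\ge\begin{cases}e^S,&U<3\beta,\\ e^\beta,&U=3\beta.\end{cases} \tag{15}$$

Indeed, any other table of total at most $T$ equals $\zeta n$, where $\zeta>1$ and $n$ satisfies (14) with $S=\beta$ or $U=3\beta$. Since $\mu(R)\le e^\beta$, (15) forces $\ell(R;n)\ge0$. Hence $\ell(R;\zeta n)\ge\ell(R;n)$, which gives (13).

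### B. Nets and Preliminary Estimates

Let $N_i$ be the least number in $\{1,4,16,\dots\}$ with $N_i\ge n_i$. Either $N_i=1$ or $N_i\le4n_i$. By (2) and (14),

$$\sqrt{N_i}\,\big\|\sqrt{\hat P_i}-\sqrt Q\big\|\le4\sqrt\beta. \tag{16}$$

For a distribution $R$, define its smoothed version $R^{(N)}=(R+1/N)/(1+|\mathcal X|/N)$. If $\|\sqrt P-\sqrt R\|\le N^{-1/2}$, then $P\le CR^{(N)}$ entrywise and $\|\sqrt P-\sqrt{R^{(N)}}\|^2\le C/N$. The $\chi^2$ bound then gives

$$D(P\|R^{(N)})\le C/N. \tag{17}$$

Square roots of distributions lie on a $k$-dimensional sphere. At each scale $N$, the ball in (16) therefore has an $N^{-1/2}$-net of size at most $C\beta^{k/2}$. Let $\mathcal N$ be the union of the smoothed nets over the scales $N\le4T$. Then
$$|\mathcal N|\le C\beta^{k/2}\log T,$$
and each row of a table in (14) has some $R_i\in\mathcal N$ with $n_iD(\hat P_i\|R_i)\le C$.

**Case 1: $U=3\beta$.** Give every point of $\mathcal N^B$ mass $Ce^{-2\beta}$. By (12), this ensures (15). The total mass is at most
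$$C\beta^{Bk/2}(\log T)^Be^{-2\beta}\le C(\log T)^{B-1}.$$

From now on, $U<3\beta$. An atom of mass $|\mathcal X|$ at $(Q,\dots,Q)$ handles $t\le1$, so assume $t>1$. By summing the construction over the $B!$ orderings, we may also assume $n_1\ge\dots\ge n_B$. Then $t/B\le N_1\le4t$.

The following function of $N_1$ and $N_2$ controls how far the other arms can move the pooled distribution away from $\hat P_1$:

$$\kappa\triangleq\frac{N_2}{N_1}+\sum_x\min\Big\{\frac{N_1Q(x)}\beta,\frac\beta{N_1Q(x)}\Big\}.$$

We have $\kappa\le|\mathcal X|+1$. Summing geometric series shows that, uniformly in $Q$, $\beta$, and $N_2$,

$$\sum_{N_1\ge N_2}\kappa^{1/4}\le C. \tag{18}$$

Put $m_x=tW(x)$ and $\bar m_x=tQ(x)$. The definition of $\kappa$ and the Hellinger bound on $U$ give

$$\frac{n_2}t\le4\kappa,\qquad\min\Big\{\bar m_x,\frac{\beta^2}{\bar m_x}\Big\}\le C\beta\kappa,\qquad\big|\sqrt{m_x}-\sqrt{\bar m_x}\big|\le\sqrt U. \tag{19}$$

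Likewise, $S\le\beta$ gives $|\sqrt{n_{ix}}-\sqrt{n_iW(x)}|\le\sqrt\beta$. Both $n_{ix}$ and $n_iW(x)$ lie in $[0,m_x]$. Hence, for $i\ge2$,

$$|n_{ix}-n_iW(x)|\le C\min\big\{m_x,\ \sqrt{\beta\kappa m_x}+\beta\big\}. \tag{20}$$

These differences sum to zero over $i$, so (20) also holds for $i=1$.

### C. Dropping the Most Sampled Arm

**Case 2: $\kappa\le\beta^{-2}$.** We claim that

$$n_1D(\hat P_1\|Q)-U\le C. \tag{21}$$

Given (21), (12) shows that a constant mass on each point of $\{Q\}\times\mathcal N^{B-1}$ ensures (15). This costs at most $C\beta^{(B-1)k/2}(\log T)^{B-1}$.

To prove the claim, let $\psi(y,z)=y\log(y/z)-y+z\ge0$ and $w=n_1/t$. The left side of (21) is $\sum_x\Delta_x$, where
$$\Delta_x=\psi(n_{1x},w\bar m_x)-\psi(m_x,\bar m_x).$$
By (19), $\log(1/w)\le C\kappa$, and each symbol is of one of two kinds.

*Rare symbols: $\bar m_x\le C\beta\kappa$.* Here $m_x\le C\beta$. The convex function $\psi(\cdot,w\bar m_x)$ attains its maximum on $[0,m_x]$ at an endpoint. Therefore
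$$\Delta_x\le\bar m_x+m_x\log(1/w)\le C\beta\kappa\le C.$$

*Frequent symbols: $\bar m_x\ge\beta/(C\kappa)$.* Put $y=n_{1x}/w$. By (19) and (20),
$$|m_x-\bar m_x|\le C\sqrt{\beta\bar m_x},\qquad|y-m_x|\le C\sqrt{\beta\kappa\bar m_x}.$$
Since $\beta/\bar m_x\le C\beta^{-2}$ is small, $|\log(y/\bar m_x)|\le C\sqrt{\beta/\bar m_x}$. Homogeneity and convexity of $\psi$ now give
$$\Delta_x\le\psi(y,\bar m_x)-\psi(m_x,\bar m_x)\le(y-m_x)\log\frac y{\bar m_x}\le C\beta\sqrt\kappa\le C.$$

This proves (21).

### D. Counting the Remaining Tables

**Case 3: $\kappa>\beta^{-2}$.** Fix the scales $N_1,\dots,N_B$ and an integer $u\ge1$. Consider the tables with these scales and $u-1\le U<u$, and put $\rho=\sqrt{u+\beta\kappa}$. The map $z\mapsto\min\{z,\beta/z\}$ is 1-Lipschitz, so (19) and (20) imply

$$|n_{ix}-n_iW(x)|\le C\rho\sqrt{m_x}. \tag{22}$$

Among the tuples $\hat P$ of these tables, choose a maximal set $\mathcal M$ that is 1-separated in the metric $\max_i\sqrt{N_i}\|\sqrt{P_i}-\sqrt{P_i'}\|$. We show by two separate counts that

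$$|\mathcal M|\le Cu^{k/2}\beta^{(B-1)k/2}\rho^{k'},\qquad k'\triangleq\min\{B-1,k\}. \tag{23}$$

**Counting by rows.** By (22), $\chi^2(\hat P_1\|W)\le C\rho^2/t$. Together with $U<u$, this gives $\sqrt{N_1}\|\sqrt{\hat P_1}-\sqrt Q\|\le C\rho$. Using (16) for the other rows, a volume comparison gives $|\mathcal M|\le C\rho^k\beta^{(B-1)k/2}$.

**Counting by columns.** We associate many well-separated matrices with each element of $\mathcal M$ and bound the volume that they occupy.

Fix a table for each $\hat P\in\mathcal M$. Choose an integer $s_1\in[\sqrt{N_1},2\sqrt{N_1})$, and put $\lambda=s_1/\sqrt{n_1}\in[1,C]$. For $i\ge2$, choose an integer
$$s_i=\lfloor\lambda\sqrt{n_i}\rfloor+j_i,\qquad1\le j_i\le\lceil\sqrt{N_i}/\rho\rceil.$$
There are at least $\rho^{-(B-1)}\prod_i\sqrt{N_i}$ choices of $s$, and each satisfies $\sqrt{N_i}/2\le s_i\le C\sqrt{N_i}$.

Define the matrix $z_{ix}=s_i\sqrt{\hat P_i(x)}$. Distinct pairs $(\hat P,s)$ give matrices at distance at least $1/2$. Indeed, if the vectors $s$ differ, then some row norms differ by at least one. If they agree, the separation of $\mathcal M$ applies.

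We next locate the columns $z_x\in\mathbb R^B$. We have $\lambda\sqrt{n_i}\le s_i\le\lambda\sqrt{n_i}(1+2/\rho)+1$. Hence there are $\epsilon_i\in[0,8/\rho]$ with
$$\big|z_{ix}-\lambda\sqrt{(1+\epsilon_i)n_{ix}}\big|\le1.$$
Let $t'=\sum_i(1+\epsilon_i)n_i\in[t,9t]$. By (22),
$$\sum_i(1+\epsilon_i)n_{ix}=t'W(x)+\sum_i\epsilon_i\big(n_{ix}-n_iW(x)\big)=t'W(x)+O(\sqrt{m_x}).$$
Taking square roots, and using $t'W(x)\ge m_x$ and (19), we obtain
$$\|z_x\|=\lambda\sqrt{t'Q(x)}+O(\sqrt u).$$
Also, (16) gives $\|z_x-\sqrt{Q(x)}\,s\|\le C\sqrt\beta$.

Let $x_0$ maximize $Q$, and put $\theta_x=\sqrt{Q(x)/Q(x_0)}\le1$. All our matrices satisfy

$$|z_{ix_0}|\le C\sqrt{N_i},\qquad\|z_x-\theta_xz_{x_0}\|\le C\sqrt\beta,\qquad\big|\|z_x\|-\theta_x\|z_{x_0}\|\big|\le C\sqrt u. \tag{24}$$

After increasing $C$, the disjoint open balls of radius $1/4$ around them also lie in the region (24).

Given $z_{x_0}$, each of the other $k$ columns lies in the intersection of a ball of radius $C\sqrt\beta$ with a spherical shell of thickness $C\sqrt u$. A sphere in $\mathbb R^B$ meets that ball in area at most $C\beta^{(B-1)/2}$. The region (24) therefore has volume at most
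$$C\Big(\prod_i\sqrt{N_i}\Big)\big(\beta^{(B-1)/2}\sqrt u\big)^k.$$
Dividing by the number of choices of $s$ gives $|\mathcal M|\le Cu^{k/2}\beta^{(B-1)k/2}\rho^{B-1}$. Together, the two counts prove (23).

**Assigning the masses.** Smooth row $i$ of each element of $\mathcal M$ at scale $N_i$, and give the result mass $Ce^{-u}$. By maximality of $\mathcal M$, (12), and (17), each table under consideration has an atom with $\ell(R;n)\ge S+u-C$. This ensures (15).

Since $k'\ge1$ and $\beta^{-2}<\kappa\le C$,
$$\rho^{k'}\le Cu^{k'/2}\big(1+(\beta\kappa)^{k'/2}\big)\le Cu^{k'/2}\beta^{k'/2}\kappa^{1/4}.$$
By (18) and (23), the total mass used in Case 3 is at most
$$C\beta^{((B-1)k+k')/2}\sum_{N_2,\dots,N_B}\ \sum_{N_1\ge N_2}\kappa^{1/4}\sum_{u\ge1}u^ke^{-u}\le C\beta^{d_A/2}(\log T)^{B-1}.$$
Adding the measures from the three cases proves Lemma 4, and hence Theorem 5. ∎

## VII. Discussions

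### A. Repairing TaS-FW

Replacing (1) by (10) restores the error guarantee of TaS-FW. The analysis of its expected stopping time in [1, Sec. VI-D] uses the threshold only through the relation $\beta(t,\delta)=\log\frac1\delta+O(\log t)$, which (10) also satisfies. Our counterexamples therefore do not contradict the first-order sample complexity identified in [1].

### B. The Choice of Statistic

Our converses concern the statistic $Z(t)$ of [1]. The usual generalized likelihood ratio is $Z(t)-S_{\hat\sigma(t)}(t)$. The two agree to first order, but they can require very different thresholds.

Suppose that every hypothesis has $N$ groups. On an error, the generalized likelihood ratio is at most the log-ratio of the maximized likelihood under $\hat\sigma(t)$ to the true likelihood. By (4), Ville's inequality, and a union bound, the threshold
$$\log\frac{|\mathcal C|}\delta+\frac{Nk}2\log(t+1)+N\log|\mathcal X|$$
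then controls the error of that statistic. For odd arm identification with $K>|\mathcal X|$, its coefficient is $k$, whereas $Z(t)$ needs $(K-1)k/2$.

### C. What Remains Open

When $r_\sigma$ varies over $\mathcal C$, the proof of Theorem 6(b) still shows that $a\ge d/2$ and $b>r_{\min}$ are necessary, and that $a\ge d/2$ and $b>r_{\max}$ are sufficient. We do not determine the critical $b$ in that case. Nor do we determine the smallest threshold for the particular sampling rule of TaS-FW, or the second-order term of the expected stopping time. The constant in Theorem 5 is not explicit, so (10) is the threshold to use in practice.

## VIII. Conclusion

For the stopping rule of [1], the smallest coefficient of $\log t$ that is valid under every sampling rule is $d/2$. In matching pairs, odd arm identification, and $N$-ary clustering, $\log t$ can be replaced by $\log\log\frac1\delta$ at the additional cost of $b\log\log t$, exactly when $b>r$. The original threshold is conservative for pairs and small alphabets. It fails when clusters and alphabets are both large, and (10) repairs it.

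## Appendix: Proof of Lemma 1

Assume $n\ge1$, and let $(z)_y$ denote the rising factorial. The expectation in (4) equals $\prod_j(\frac12)_{y_j}/(\frac m2)_n$.

Put $f(y)=(\frac12)_y(e/y)^y$ and $f(0)=1$. Since $(\frac12)_y=(2y)!/(4^yy!)$, Stirling's bounds give $1.3\le f(y)\le1.5$ for $y\ge1$. Hence $\prod_jf(y_j)\ge f(n)$, that is, $\prod_j(\frac12)_{y_j}\ge\hat p\,(\frac12)_n$. Moreover,
$$\log\frac{(m/2)_n}{(1/2)_n}\le\log m+\frac{m-1}2\sum_{j=1}^{n-1}\frac1{j+1/2}\le\log m+\frac{m-1}2\log n.$$
This proves (4).

The expectation in (5) equals $(m-1)!\prod_jy_j!/(n+m-1)!$. The bound follows from $(n+m-1)!\ge n!\,(n+1)^{m-1}$ and $y!=\Theta\big(\sqrt{y+1}\,(y/e)^y\big)$. ∎

## References

[1] R. C. Yavas, Y. Huang, V. Y. F. Tan, and J. Scarlett, "A general framework for clustering and distribution matching with bandit feedback," *IEEE Trans. Inf. Theory*, 2025; arXiv:2409.05072.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

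[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[4] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *J. Mach. Learn. Res.*, vol. 22, 2021.

[5] V. Thuot, S. Vogt, D. Ghoshdastidar, and N. Verzelen, "Nonparametric kernel clustering with bandit feedback," arXiv:2601.07535, 2026.

[6] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, and M. Valko, "Planning in Markov decision processes with gap-dependent sample complexity," in *Proc. NeurIPS*, 2020.

[7] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[8] M. Haghifam, V. Y. F. Tan, and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] A. Lhéritier and F. Cazals, "A sequential non-parametric multivariate two-sample test," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

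[10] R. Turner, A. Ly, and P. Grünwald, "Generic e-variables for exact sequential k-sample tests that allow for optional stopping," arXiv:2106.02693.

[11] A. Ramdas, "Log-optimal two-sample testing by betting," arXiv:2611.19062, 2026.

[12] T. L. Lai and D. Siegmund, "A nonlinear renewal theory with applications to sequential analysis I," *Ann. Statist.*, vol. 5, 1977.

[13] M. Woodroofe, "Large deviations of likelihood ratio statistics with applications to sequential testing," *Ann. Statist.*, vol. 6, 1978.

[14] D. A. Darling and P. Erdős, "A limit theorem for the maximum of normalized sums of independent random variables," *Duke Math. J.*, vol. 23, 1956.

[15] S. S. Wilks, "The large-sample distribution of the likelihood ratio for testing composite hypotheses," *Ann. Math. Statist.*, vol. 9, 1938.

[16] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.
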